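# Exact Unmixing of One Pixel with Slightly Random Abundances at Nearly Linear Sparsity over Any Full-Spark Library of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse unmixing seeks the few members of a spectral library that make up a mixed pixel. Uniqueness of the solution depends only on the spark of the library, but the usual guarantees for efficient algorithms require the library to be weakly correlated. This paper removes that requirement when the nonzero abundances are slightly random, for example when each carries an independent relative perturbation of one percent. We present a randomized greedy algorithm termed reweighted subspace matching pursuit (RSMP). Consider any full-spark library with $L$ bands whose size and bit length are polynomial in $L$, and any set of at most $L\cdot2^{-O(\sqrt{\log L\log\log L})}$ endmembers, with abundance scales at least $2^{-\mathrm{poly}(L)}$. From one noiseless pixel, RSMP recovers the abundances exactly with probability 0.99 in polynomially many arithmetic operations. For a library with no spark condition, and noise of norm at most $\varepsilon$ independent of the abundances, RSMP returns a sub-library that fits the pixel within $3\varepsilon$. Its size exceeds the number of endmembers by a factor that is subpolynomial in the library size and in $\log(1/\varepsilon)$.

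**Index Terms**

Hyperspectral unmixing, sparse recovery, greedy algorithm, dictionary pruning, spark, smoothed analysis.

## I. INTRODUCTION

A pixel of a hyperspectral image usually covers several materials. Under the linear mixing model, its spectrum is a combination of their spectra (endmembers), weighted by their abundances. Sparse unmixing looks for the endmembers in a large library measured in advance [2].

The central difficulty is that library spectra resemble one another. Shi, Tang, Duren and Jiang [1] addressed it with subspace matching pursuit (SMP), a greedy method that can also prune the library for other solvers. They proved recovery under conditions on the exact recovery coefficient and the cumulative coherence. They also observed that their library violates the coherence condition by a wide margin, although the algorithm works well on it.

Correlation does not affect noiseless identifiability. A pixel with $P$ endmembers has a unique sparsest representation once the spark of the library exceeds $2P$ [3]. The question is whether an efficient algorithm can approach this limit on *every* library.

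For adversarial abundances, sparse approximation is intractable [4], [5]. The hard instances, however, tune the library to the exact abundance values, whereas a real library is compiled before the scene is observed. We therefore let an adversary choose the library, the endmembers and the approximate abundances, and assume only that the exact abundances are somewhat unpredictable.

In this model we prove two results.

- A spark that exceeds $P$ by a subpolynomial factor suffices for exact recovery from a single noiseless pixel. The conditioning of the library and the dynamic range of the abundances enter this factor only through their double logarithms.
- Without any spark condition, a single pixel suffices to prune the library to a size nearly linear in $P$. This holds also with bounded noise that is independent of the abundances.

Since pixels can be treated separately, the results apply to scenes whose pixels are individually sparse but share no small set of endmembers. That case was set aside in [1].

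Section II gives the model and reviews earlier guarantees. Section III describes the greedy selection step. Section IV presents RSMP and the theorems. Section V discusses complexity and limitations, and Section VI concludes. The proofs are in the appendices.

## II. SPARSE UNMIXING WITH AN ARBITRARY LIBRARY

In this section we fix the model and then compare it with earlier work. Logarithms are to base two.

Let $A\in\mathbb R^{L\times m}$, $m\ge2$, have nonzero columns $a_j$ with $\|a_j\|_2\le1$. A pixel is

$$y=Ax+n,\tag{1}$$

where $x$ is supported on a fixed, unknown, nonempty set $S$ with $|S|\le P\le m$. The noise $n$ is deterministic or independent of $x$.

We write $A_T$ for the submatrix with columns indexed by $T$. The spark of $A$ is the smallest number of linearly dependent columns, or $m+1$ if there are none. The library has *full spark* if any $L$ columns are independent.

*Definition 2.1:* A random vector $x$ supported on $S$ is *$\kappa$-smooth*, where $\kappa\ge1$, if there are scales $B_i\in(0,1]$ such that, for every $i\in S$ and every interval $I$,

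$$|x_i|\le B_i,\qquad \Pr\big[x_i\in I\mid (x_j)_{j\ne i}\big]\le\kappa\,\frac{|I|}{2B_i}.\tag{2}$$

This is a conditional form of the bounded-density model of smoothed analysis [15], [16]. The abundances may be dependent, and the scales may be unequal and unknown.

For example, take $x_i=x_i^0(1+\xi_i)$, with arbitrary $x_i^0\in(0,0.99]$ and independent $\xi_i$ uniform on $[-0.01,0.01]$. This vector is nonnegative and $101$-smooth. The sum-to-one constraint is treated in Theorem 4.1.

The published guarantees closest to ours fall into three groups.

*Conditions on the library.* The analyses in [1], [6] need incoherence or an exact recovery condition. Average-case analyses of simultaneous recovery [7], [8] use random coefficients but keep conditions of this kind. Natarajan's greedy bound [4] carries the factor $\|A^\dagger\|_2^2\log(\|y\|_2/\varepsilon)$. Feature adaptation [13] tolerates a few outlying eigenvalues.

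*Many pixels.* Subspace methods [9], [10], and the pruning algorithms derived from them [11], [12], need only a spark condition in the noiseless case. That guarantee requires an abundance matrix of rank $P$, and hence at least $P$ pixels.

*Random supports.* Chandrasekaran, Meka and Stavropoulos [14] allow an arbitrary matrix and arbitrary nonzero values, with a uniformly random support. They bound the prediction error, with a sample size of order $P^4$ in the sparsity and a doubly logarithmic dependence on conditioning. They ask what is possible under weaker assumptions on the support. Our model is incomparable with theirs, since we randomize the values and allow every support. In it we obtain exact recovery with nearly linear dependence on $P$.

## III. RANDOMIZED GREEDY SELECTION IN A VARIABLE METRIC

In this section we describe the routine that RSMP calls repeatedly. Given positive numbers $\gamma_j$, put

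$$G=\mathrm{Id}+\sum_{j=1}^m\gamma_ja_ja_j^T,\qquad \langle u,v\rangle_G=u^TG^{-1}v.\tag{3}$$

Increasing $\gamma_j$ shortens the direction $a_j$, so it acts as a gradual version of projecting out that signature. Orthogonality and projections refer to (3), while $\operatorname{dist}$ always denotes Euclidean distance.

The *overlap* of $a_j$ with a subspace $V$ is

$$p_j(V)=\|\operatorname{Proj}_Va_j\|_G^2\,/\,\|a_j\|_G^2\in[0,1].\tag{4}$$

Algorithm 1 is orthogonal least squares [20], with the maximum replaced by the exponential mechanism [21]. A *draw* picks an option with probability proportional to the exponential of its score.

**Algorithm 1: Pursuit at precision $\zeta$, with stopping score $\tau$**

1. Set $V=\{0\}$.
2. For each $a_j\notin V$, let $q_j$ be the component of $a_j$ orthogonal to $V$, normalized so that $\|q_j\|_G=1$.
3. Draw among the options $(j,\pm)$, with scores $\pm\zeta\langle q_j,y\rangle_G$, and the option STOP, with score $\tau$.
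4. On STOP, return $V$ and the selected indices. Otherwise select $j$, set $V\leftarrow V+\operatorname{span}(a_j)$, and go to step 2.

One execution of Algorithm 1 is termed a *call*. The metric is fixed during a call.

## IV. REWEIGHTED SUBSPACE MATCHING PURSUIT (RSMP)

In this section we state the algorithm, describe its use for pruning, and give the theorems.

### A. Statement of Algorithm

The inputs are $A$, $y$, $P$, $\kappa$, a tolerance $\varepsilon\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. With a sufficiently large absolute constant $C_0$, define

$$\ell=\Big\lceil\log\Big(\frac{C_0m\kappa}{\delta}\log\frac2\varepsilon\Big)\Big\rceil,\qquad f=\big\lceil\sqrt{\ell\log\ell}\,\big\rceil,\qquad d=\frac{\kappa P}{\delta}\,2^{19f}.\tag{5}$$

If $d\ge m$, return the whole library. Otherwise set

$$\tau=10\ell,\qquad F=16^f,\qquad Q=\frac{\kappa P}{\delta}\,2^{14f}.\tag{6}$$

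Let $N$ be the least integer with $4^N\varepsilon^2\ge\tau Q$, and let $\varphi=2^{-N-3\ell}$. Signature $j$ is *live* while $\|a_j\|_G>\varphi$.

**Algorithm 2: Reweighted subspace matching pursuit**

*Initialization:*

1. Set $\gamma_j=w_j=1/m$ for all $j$.

*Main iteration (rounds $t=0,\dots,N$):*

2. Balance: while some live $j$ has $\gamma_j\|a_j\|_G^2<w_j/2$, double $\gamma_j$ for the first such $j$.
3. Call Algorithm 1 with $\zeta=2^t$.
4. At most $\min(\ell,N-t)$ times, toss a fair coin. On heads, double $\zeta$ and call Algorithm 1 again. On tails, go to step 5.
5. For each live $j$, set $w_j\leftarrow w_j\big(1+F\sum_Vp_j(V)\big)$, summing over the calls of this round.

*Pruning:*

6. Let $T_0$ contain the indices selected in the last call.
7. Include each $j$ in $T_1$ independently with probability $\theta_j=\min(1,16\ell\gamma_j\|a_j\|_G^2)$.
8. Return $T=T_0\cup T_1$.

Like SMP, RSMP repeatedly extracts a subspace by a thresholded greedy rule. Unlike SMP, it uses each subspace only to reweight the library.

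### B. Dictionary Pruning Using RSMP

The sub-library $A_T$ can be passed to any abundance estimator, as proposed in [1]. Theorem 4.2 shows that its span approximates each endmember, in addition to the observed pixel. A sub-library computed from one pixel therefore also serves other pixels composed of the same endmembers.

### C. Theoretical Analysis

We first consider the noiseless case.

*Definition 4.1:* $\sigma(A)$ is the smallest nonzero distance from a column of $A$ to the span of a set of columns.

*Theorem 4.1:* There is an absolute constant $C$ with the following property. Let $x'$ be $\kappa$-smooth, let $x=x'$ or $x=x'/\|x'\|_1$, and let $y=Ax$. Suppose that $\sigma(A)$ and all scales $B_i$ are at least $2^{-b}$, where $b\ge1$. Let $\delta\in(0,1/2]$ and $\lambda=\log(m\kappa b/\delta)$. If

$$\operatorname{spark}(A)>\frac{\kappa P}{\delta}\,2^{C\sqrt{\lambda\log\lambda}},\tag{7}$$

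then, given $P,\kappa,b,\delta$, RSMP applied to a randomly rescaled copy of $y$ and followed by least squares recovers $x$ exactly with probability at least $1-\delta$. The number of operations is polynomial in $L,m,b$.

The proof is in Appendix A. Probabilities are taken over the abundances and the algorithm.

Consider an integer library with $b_0$-bit entries, rescaled by a common factor. Before rescaling, squared distances to spans are ratios of integer Gram determinants, so $\log(1/\sigma(A))=O(L(b_0+\log L))$. Suppose the library has full spark, $\kappa$ and $\delta$ are fixed, and $m$, $b_0$ and $\log(1/B_i)$ are polynomial in $L$. Then (7) holds up to

$$P=L\cdot2^{-O(\sqrt{\log L\log\log L})}=L^{1-o(1)}.\tag{8}$$

No method can allow more than $L$ endmembers, so the exponent is optimal.

The theorem also covers abundances that are uniform on the simplex. These are normalized independent exponential variables, which we may take to have mean $1/\ln(P/\delta)$. With probability at least $1-\delta$ they are all at most one. Conditioned on this event, they are $4\ln(P/\delta)$-smooth.

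In the noisy case no assumption on the library is needed.

*Theorem 4.2:* Let $x$ be $\kappa$-smooth. Let $n$ be independent of $x$, with $\|n\|_2\le\varepsilon$. With probability at least $1-\delta$, RSMP returns a set $T$ with $|T|\le d$, where $d$ is given by (5), such that

$$\operatorname{dist}(y,\operatorname{span}A_T)\le3\varepsilon,\tag{9}$$

$$\sum_{i\in S}B_i\operatorname{dist}(a_i,\operatorname{span}A_T)\le\varepsilon\sqrt d.\tag{10}$$

The number of operations is polynomial in $L$, $m$ and $\log(1/\varepsilon)$.

The proof is in Appendix B. It rests on three observations.

First, a precise call can overlook an endmember $a_i$ only if $x_i$ lies in a short interval determined by the earlier selections. This is unlikely unless those selections carry accurate information about $x_i$.

Second, selections carry such information only to the extent that they overlap $a_i$. Step 5 rewards overlap so strongly that $a_i$ ceases to be live after little information has been revealed. Balancing limits the cost of these rewards to $2F$ per selected signature.

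Third, an endmember might remain just below the detection threshold for many rounds, causing useless selections in each. The random extra calls in step 4 prevent this. They are the reason that $d$ contains no factor $\log(1/\varepsilon)$.

Several ingredients are borrowed. Balancing is a regularized form of radial isotropic position [17], [18], related to leverage score reweighting [19]. Multiplicative reweighting to find a small hidden set goes back to Clarkson [22]. Limiting what an adaptive procedure reveals about reused data is the approach of adaptive data analysis [23]. The quantity bounded in Lemma B.3 is the one underlying maximal leakage [24].

## V. COMPLEXITY ANALYSIS AND DISCUSSION

We count real arithmetic operations, evaluations of elementary functions and uniform random samples. There are at most $(N+1)(\ell+1)$ calls, each with at most $m+1$ draws. By Lemma B.1, the whole run has at most $m\log(2m/\varphi^2)$ doublings. Since $N=O(\ell+\log(1/\varepsilon))$, this proves the stated operation counts.

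The analysis does not exploit arbitrarily fine randomness. The proof of Theorem 4.2 uses (2) only for intervals of length at least $2B_i4^{-\ell}$. It therefore covers grid-valued abundances with $2\ell+O(1)$ random bits each.

Some assumption on the abundances is necessary in Theorem 4.2. Fix $\eta>0$. For worst-case exactly sparse data, even an approximate fit with $P\,2^{\log^{1-\eta}m}$ columns cannot be found in polynomial time, unless NP has randomized quasi-polynomial algorithms [5].

The results have three limitations. The constants are far too large to give a useful bound for a library of a few hundred spectra, and we report no experiments. The size bound is proportional to $\kappa/\delta$. Finally, we do not know whether the factor $2^{O(\sqrt{\ell\log\ell})}$ can be replaced by a power of $\ell$.

## VI. CONCLUSION

For slightly random abundances, library correlation does not prevent efficient unmixing. Under the size and precision bounds of (8), one noiseless pixel can be unmixed exactly over every full-spark library and every set of $L^{1-o(1)}$ endmembers. The same greedy algorithm prunes an arbitrary library in the presence of bounded noise that is independent of the abundances.

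## APPENDIX A
## PROOF OF THEOREM 4.1

We deduce the result from Theorem 4.2. Put

$$\delta'=\delta/3,\qquad b'=b+\log(m\kappa/\delta'),\qquad \varepsilon=\frac{2^{-2b-b'/\delta'}}{2\sqrt m}.$$

Draw $U$ uniformly from $[0,b'/\delta']$, and run RSMP on $2^{-U}y$ with parameters $\varepsilon,\delta'$. Then $\ell=O(\lambda)$, so for large $C$ condition (7) gives $\operatorname{spark}(A)>d+1$. In particular $d<m$, and $\log(1/\varepsilon)$ is polynomial in $m$ and $b$.

Suppose first that $x=x'$. Given $U$, the vector $2^{-U}x'$ is $\kappa$-smooth with scales $2^{-U}B_i$. With probability at least $1-\delta'$, Theorem 4.2 gives $|T|\le d$ and

$$\operatorname{dist}(a_i,\operatorname{span}A_T)\le2^{b+U}\varepsilon\sqrt m<\sigma(A)\qquad(i\in S).$$

These distances are therefore zero. Any $d+1$ or fewer columns are independent, so $S\subseteq T$ and $A_T$ has full column rank. Least squares on $T$ returns $x$.

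Now suppose that $x=x'/c$, with $c=\|x'\|_1$. We have $c\le m$. Applying (2) to one coordinate gives $\Pr[c<2^{-b}\delta'/\kappa]\le\delta'$. Thus $|\log c|\le b'$ except with probability $\delta'$.

For each such $x'$, the laws of $U+\log c$ and $U$ differ by at most $\delta'$ in total variation. Hence the law of the input $2^{-U-\log c}Ax'$ differs by at most $2\delta'$ from its law in the first case. So $S\subseteq T$ and $|T|\le d$ with probability at least $1-3\delta'$, and least squares again returns $x$. □

## APPENDIX B
## PROOF OF THEOREM 4.2

The case $d\ge m$ is immediate, so assume $d<m$. We condition on $n$ throughout. Taking $C_0$ large makes $\ell$ exceed any required absolute constant. In particular $N+1\le2^\ell$, and there are at most $4^\ell$ calls.

The first two lemmas bound the cost of the algorithm.

*Lemma B.1:* For each $v$, the norm $\|v\|_G$ never increases and is at most $\|v\|_2$. At all times $\gamma_j\|a_j\|_G^2\le w_j$. There are at most $m\log(2m/\varphi^2)$ doublings. After balancing, each live $j$ has $w_j<2$, and every subspace $V$ satisfies

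$$\sum_{j\text{ live}}w_jp_j(V)\le2\dim V.\tag{11}$$

*Proof:* The matrix $G\succeq\mathrm{Id}$ only increases, which gives the first claim.

The inequality $\gamma_j\|a_j\|_G^2\le w_j$ holds initially. A doubling occurs only when its left side is below $w_j/2$. Norms never increase and weights never decrease, so the inequality persists.

Since $G\succ\gamma_ja_ja_j^T$, we also have $\gamma_j\|a_j\|_G^2<1$. Thus $\gamma_j<\varphi^{-2}$ before each doubling, which bounds their number. After balancing, a live $j$ satisfies $w_j\le2\gamma_j\|a_j\|_G^2<2$.

For $\|v\|_G=1$, it follows that

$$\sum_{j\text{ live}}w_j\frac{\langle a_j,v\rangle_G^2}{\|a_j\|_G^2}\le2\sum_j\gamma_j\langle a_j,v\rangle_G^2=2v^TG^{-1}(G-\mathrm{Id})G^{-1}v\le2.$$

Summing over an orthonormal basis of $V$ proves (11). □

A draw is *regular* if the chosen score is within $\tau/2$ of the largest score. A call or a run is regular if all its draws are. By a union bound, the run is irregular with probability at most

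$$4^\ell(m+1)(2m+1)e^{-\tau/2}\le2^{-3\ell}.\tag{12}$$

*Lemma B.2:* Consider a regular call with output $V$. Put $H=\zeta\sum_{i\in S}B_i\|a_i\|_G$ and $E=\zeta\varepsilon$. At the final draw, $\zeta|\langle q_j,y\rangle_G|\le3\tau/2$ for all $a_j\notin V$. Moreover,

$$\dim V\le10H+5E^2,\qquad \zeta^2\|y-\operatorname{Proj}_Vy\|_G^2\le3\tau H+E^2.\tag{13}$$

*Proof:* We use the standard greedy recursion [25]. At any draw, let $r$ be the current residual, $R=\zeta\|r\|_G$, and $M=\zeta\max_j|\langle q_j,y\rangle_G|$. An empty maximum is zero. Expanding $\|r\|_G^2=\langle y,r\rangle_G$ by (1) gives $R^2\le HM+ER$. Hence

$$R^2\le2HM+E^2.\tag{14}$$

A regular STOP has $M\le3\tau/2$. This proves the first claim and the residual bound.

A regular selection has score at least $\max(\tau,M)-\tau/2\ge\max(1,M/2)$. It therefore lowers $R^2$ by at least $\max(1,M^2/4)$.

Let $\rho_k$ be the value of $R^2-E^2$ after $k$ selections. While these values are positive, (14) gives $\rho_{k+1}\le\rho_k-\rho_k^2/(16H^2)$, so $1/\rho_{k+1}\ge1/\rho_k+1/(16H^2)$. After $\lceil4H\rceil$ selections we thus have $R^2\le4H+E^2$. Each further selection lowers $R^2$ by at least one. Consequently $\dim V\le8H+E^2+1$.

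If any selection occurs, then $1\le\zeta\|y\|_G\le H+E$, and so $1\le2H+4E^2$. This proves the dimension bound. □

The next lemma bounds the information carried by a set of outcomes. Its hypothesis concerns only the options taken in those outcomes, and not the competing options.

*Lemma B.3:* Consider a finite tree of draws in which each score is an affine function of a real parameter $z$. Let $\pi_z(o)$ be the probability of following a path $o$ from the root. Let $O$ be a set of paths, none a proper prefix of another. Suppose that along every path in $O$, the squared slopes of the chosen scores sum to at most $\Delta^2$. Then every bounded interval $I$ satisfies

$$\sum_{o\in O}\ \sup_{z\in I}\pi_z(o)\le1+|I|\Delta.\tag{15}$$

*Proof:* Delete every option that lies on no path of $O$, and renormalize the draws. This only increases $\pi_z(o)$ for $o\in O$. We may therefore assume that $O$ is the set of all complete paths.

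For a random path, $\partial_z\ln\pi_z(o)$ is a sum of martingale differences. Each is the slope of the chosen score minus its conditional mean. Its conditional variance is at most the conditional expectation of the squared chosen slope. Hence $\mathbb E(\partial_z\ln\pi_z)^2\le\Delta^2$, and the Cauchy–Schwarz inequality gives $\sum_o|\partial_z\pi_z(o)|\le\Delta$.

Fix $z_0\in I$. Summing the inequality $\sup_I\pi_z(o)\le\pi_{z_0}(o)+\int_I|\partial_z\pi_z(o)|\,dz$ over $o$ proves (15). □

*Definition B.1:* For $i\in S$, the *level* of a call is $h=\zeta B_i\|a_i\|_G$ if $i$ is live, and zero otherwise. The largest level in the run is denoted by $h_i^*$.

The following lemma is the main step.

*Lemma B.4:* For every $i\in S$ and every power of two $g^*$ with $1\le g^*\le4^\ell$,

$$\Pr[h_i^*\ge g^*]\le3\kappa\,2^{13f}/g^*.\tag{16}$$

*Proof:* Assume $g^*\ge2$, since otherwise the bound is trivial. Condition on the other abundances, and put $z=x_i/B_i\in[-1,1]$.

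The *history* records the results of all draws and coin tosses. It determines $G,w,V,\zeta$ and the vectors $q_j$. Given the history, each score is affine in $z$. A coin toss is a draw with slopes zero. While $i$ is live, three facts hold.

- (F1) The first call has level at most one. Every later call has level at most twice that of some earlier call. This follows from the schedule and from the monotonicity of $\|a_i\|_G$.
- (F2) In a call of level $h$ with output $V$, the squared chosen slopes sum to $h^2p_i(V)$. Indeed, the slopes are $\pm\zeta B_i\langle q_j,a_i\rangle_G$, and the selected $q_j$ form an orthonormal basis of $V$.
- (F3) If such a call is regular and $p_i(V)\le3/4$, then $z$ lies in an interval of length at most $6\tau/h$, determined by the history up to the end of the call. Indeed, at the final draw $\zeta\langle q_i,y\rangle_G$ has slope $h\sqrt{1-p_i(V)}\ge h/2$ and absolute value at most $3\tau/2$.

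For a power of two $g$, partition $[-1,1]$ into $g$ equal intervals, called *$g$-cells*. The argument takes four steps.

*(1) Division into stages.* We divide the rounds in which $i$ is live into stages. A stage starts with a *resolution* $g$, a power of two that bounds all earlier levels. Initially $g=1$.

The *trigger* of the stage is its first call for which one of the following holds:

- (a) the overlaps $p_i(V)$ in the stage, including this call, sum to at least $4^{-f}$;
- (b) the level exceeds $2^fg$;
- (c) the level is at least $g^*$.

The stage ends with the round containing its trigger.

Let $\alpha\ge0$ be the least integer such that all levels in the stage, up to and including the trigger, are at most $2^\alpha g$. Let $k$ be the number of calls after the trigger in its round. Then $k\le\ell$, and (F1) gives $\alpha\le f+1$. The next resolution is $g'=2^{\alpha+k}g$, which bounds all levels so far.

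Suppose $\alpha\ge2$. Some call up to the trigger has level above $2^{\alpha-1}g$. By (F1), a strictly earlier call has level above $2^{\alpha-2}g\ge g$. The first call with level above $2^{\alpha-2}g$ therefore belongs to this stage and precedes the trigger. We name it the *witness*.

The witness has overlap below $4^{-f}$. The interval that (F3) associates with it has length at most $24\tau/(2^\alpha g)$, so it meets at most $13\tau$ of the $2^\alpha g$-cells.

Fix a $g$-cell $I$. A $g'$-cell $I'\subseteq I$ is *admissible* if $\alpha\le1$, or if the $2^\alpha g$-cell containing $I'$ meets the witness interval. In a regular run with $z\in I$, the $g'$-cell containing $z$ is admissible.

*(2) The bound for one stage.* Fix the history before the stage, the cell $I$, and the values $\alpha,k$. Let $\pi_z$ denote probability conditional on the preceding history. We claim that

$$\sum_o\ \sum_{I'\text{ admissible}}\ \sup_{z\in I'}\pi_z(o)\le624\tau,\tag{17}$$

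where $o$ ranges over complete stages with these values of $\alpha,k$.

Write $o=o_1o_2o_3$. The part $o_1$ ends with the witness, and is empty if $\alpha\le1$. The part $o_2$ ends with the trigger, and $o_3$ is the rest of the round. Each part ends by a stopping rule. Given the preceding parts, none of its possible values is therefore a proper prefix of another.

In $o_1$, all levels are at most $2^fg$ and the overlaps sum to less than $4^{-f}$. By (F2), the squared slopes sum to at most $g^2$. Since $|I|=2/g$, Lemma B.3 gives

$$\sum_{o_1}\sup_I\pi_z(o_1)\le3.$$

Given $o_1$, at most $13\tau$ of the $2^\alpha g$-cells $I''\subseteq I$ can contain admissible cells. In $o_2$, the levels are at most $2^\alpha g$ and the overlaps sum to at most two. For each such $I''$, Lemma B.3 gives

$$\sum_{o_2}\sup_{I''}\pi_z(o_2)\le1+2\sqrt2<4.$$

Each $I''$ contains $2^k$ cells $I'$. The part $o_3$ requires $k$ heads, which contribute the factor $2^{-k}$. Its calls have levels that double and are at most $g'$, so their squared slopes sum to at most $4g'^2/3$. Applying Lemma B.3 to these $k$ calls without the coin tosses gives

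$$\sum_{o_3}\sup_{I'}\pi_z(o_3)\le4\cdot2^{-k}.$$

Together these bounds give $3\cdot13\tau\cdot4\cdot2^k\cdot4\cdot2^{-k}=624\tau$, which proves (17).

Summing over $\alpha$ and $k$ gives at most $624\tau(f+2)(\ell+1)\le\ell^4$. The cells of successive stages are nested, so induction yields

$$\sum_{(o,I)}\sup_{z\in I}\pi_z(o)\le\ell^{4s}.\tag{18}$$

Here $o$ ranges over histories of $s$ complete stages, and $I$ over the last cells of nested admissible sequences for $o$.

*(3) The number of stages.* If $h_i^*\ge g^*$, rule (c) ensures that some stage ends with resolution at least $g^*$. Let stage $s$ be the first such stage. All earlier stages were triggered by (a) or (b).

A stage satisfying (a) multiplies $w_i$ by at least $1+F4^{-f}>4^f$. The weight starts at $1/m$. By Lemma B.1 it is below two at the start of stage $s$, since $i$ is live then. There are thus at most $\ell/(2f)$ earlier stages of this kind.

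A stage satisfying (b) multiplies the resolution by more than $2^f$. Since $g^*\le4^\ell$, there are at most $2\ell/f$ earlier stages of this kind. Therefore $s\le3\ell/f+1$.

*(4) The probability bound.* A cell of resolution at least $g^*$ lies in a $g^*$-cell. By (2), it contains $z$ with probability at most $\kappa/g^*$. Summing (18) over $s$ gives

$$\Pr[h_i^*\ge g^*\text{ and the run is regular}]\le\frac{2\kappa}{g^*}\,\ell^{4(3\ell/f+1)}\le\frac{2\kappa}{g^*}\,2^{13f}.$$

The last inequality uses $\ell\log\ell\le f^2$ and $4\log\ell\le f$. Adding (12) proves (16). □

We next pass from the largest level to the sum of all levels, without losing a factor $N$.

*Lemma B.5:* With probability at least $1-\delta/2$, the quantities $H$ of Lemma B.2, summed over all calls, total at most $Q$.

*Proof:* Fix $i\in S$, and let $s_t$ be the level of the first call of round $t$. Let $g_t$ be the largest power of two not exceeding the maximum of $1$, $s_t$ and all levels of earlier rounds. Both are determined before the calls of round $t$. The sequence $g_t$ is nondecreasing, and $s_t<2g_t$.

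Fix a power of two $g$ with $1\le g\le4^\ell$. Let $\beta_g$ be the probability that $g_t=g$ for some $t$. Then $g\beta_g\le3\kappa2^{13f}$, by Lemma B.4 if $g\ge2$ and trivially if $g=1$.

Say that round $t$ is *eligible* if $g_t=g$, $t\le N-\ell$ and $s_t\ge2^{1-\ell}g$. For such a round, the least $k$ with $2^ks_t\ge2g$ satisfies $k\le\ell$ and $2^{-k}\ge s_t/(4g)$. With conditional probability at least $s_t/(4g)$, the round thus contains a call of level at least $2g$.

After such a call, no later round has $g_t=g$. These events are therefore disjoint for different $t$, and

$$\mathbb E\sum_{t\text{ eligible}}s_t\le4g\beta_g.$$

The other rounds with $g_t=g$, when there are any, contribute at most $(N+1)2^{1-\ell}g+2g\ell\le(2\ell+2)g$. Hence

$$\mathbb E\sum_{t:\,g_t=g}s_t\le(2\ell+6)g\beta_g.$$

Given the past, the levels in round $t$ have expected sum at most $\sum_{k=0}^{\ell}2^{-k}2^ks_t=(\ell+1)s_t$. The expected sum of levels over rounds with $g_t\le4^\ell$ is therefore at most

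$$(2\ell+1)(\ell+1)(2\ell+6)\cdot3\kappa2^{13f}\le\kappa2^{14f}/8.$$

Sum over $i\in S$. By Markov's inequality, the total is at most $Q/2$ except with probability $\delta/4$.

By Lemma B.4, the probability that $h_i^*\ge4^\ell$ for some $i$ is at most $3\kappa P2^{13f}4^{-\ell}\le\delta/4$. Outside this event, every round has been counted for every $i$.

Finally, endmembers that are no longer live contribute at most $4^\ell m2^N\varphi\le1\le Q/2$ to the sum of the quantities $H$. □

*Proof of Theorem 4.2:* Assume that the run is regular and that the conclusion of Lemma B.5 holds.

Each value of $\zeta$ is used in at most $\ell+1$ calls, and $4^N\varepsilon^2<4\tau Q$. By (13),

$$\sum_{\text{calls}}\dim V\le10Q+5(\ell+1)\cdot\tfrac43\cdot4\tau Q=O(\ell^2Q).$$

The total weight starts at one. By (11), its final value satisfies

$$W=\sum_jw_j\le1+2F\sum_{\text{calls}}\dim V=O(\ell^2FQ).$$

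Lemma B.1 gives $\sum_j\theta_j\le16\ell W$. By the scalar Chernoff bound, $|T_1|\le32\ell W$ except with probability $e^{-16\ell/3}$. In that case $|T|=O(\ell^3FQ)$, which is at most $d=2^fFQ$.

Let $G$ be the matrix used in the last call, and put

$$\widetilde G=\mathrm{Id}+\sum_{j\in T_1}\frac{\gamma_j}{\theta_j}a_ja_j^T.$$

We use the matrix Chernoff bound [26, Theorem 1.1] in the following form. Suppose that independent positive semidefinite matrices of order at most $m$ have norms at most $u$, and that their expectations sum to the identity. Then their sum is at least half the identity, except with probability $me^{-1/(8u)}$.

Apply this to $G^{-1/2}\widetilde GG^{-1/2}$ on the column space of $A$. Each term with $\theta_j<1$ has norm at most $1/(16\ell)$, and the deterministic part can be split into pieces of that size. On the Euclidean orthogonal complement of the column space, both $G$ and $\widetilde G$ are the identity. Hence $\widetilde G\succeq G/2$, except with probability $me^{-2\ell}$.

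The matrix $\widetilde G$ is the identity on the Euclidean orthogonal complement of $\operatorname{span}A_{T_1}$. Therefore every vector $v$ satisfies

$$\operatorname{dist}(v,\operatorname{span}A_{T_1})^2\le v^T\widetilde G^{-1}v\le2\|v\|_G^2.\tag{19}$$

The last call has $\zeta=2^N$ and $H\le Q$. By (13), its residual $r$ satisfies

$$\|r\|_G^2\le3\tau Q4^{-N}+\varepsilon^2\le4\varepsilon^2.$$

Since $y-r\in\operatorname{span}A_{T_0}$, inequality (19) proves (9). The same call gives

$$\sum_{i\in S}B_i\|a_i\|_G\le Q2^{-N}\le\varepsilon\sqrt{Q/\tau},$$

and (19) proves (10).

The total failure probability is at most $\delta/2+2^{-3\ell}+e^{-16\ell/3}+me^{-2\ell}\le\delta$. The operation count was established in Section V. □
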